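# A SHORT PROOF OF CONVERGENCE AND LIPSCHITZ CONTINUITY OF THE CENTRAL PATH IN CONVEX STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logarithmic and rational barrier methods for convex, coercive optimal control problems with a linear state equation, continuous states, pointwise bounds on state and control, and a Slater point. Schiela proved that barrier minimizers exist and that, for a strongly convex objective whose subdifferential is bounded on bounded sets, they form a locally Lipschitz path that converges at the rate $O(\sqrt\mu)$. We give a short proof that uses no subdifferentials, measure valued multipliers, or adjoint states. Under strong convexity, one variational inequality and one algebraic identity show that the path is a Lipschitz function of $\sqrt\mu$ on every bounded interval $[0,\bar\mu]$. This contains both results, has an explicit constant, and needs no bound on the subdifferential. A separate argument recovers the optimality system.

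**Key words.** barrier methods, central path, optimal control, state constraints

**AMS subject classifications.** 90C51, 49M05

## 1. Introduction

A barrier method approaches a constrained problem along a path of minimizers $x_\mu$, indexed by a parameter $\mu>0$. An algorithm that follows this central path relies on three facts: the path exists, it converges as $\mu\to0$, and its speed can be estimated. Pointwise state constraints make these facts delicate, because $x_\mu$ may touch the bounds on a null set and the dual variables may then contain singular measures.

For control constraints, the path was analyzed in function space by Weiser [12] and by Ulbrich and Ulbrich [11]. The theory for state constraints is due to Schiela [9], and Schiela and Wollner [10] extended it to gradient constraints. Other lines of work use a self-concordant barrier for a smoothed constraint [4], prove convergence without strong convexity [6], or combine barriers with proximal methods [1].

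The central result of [9] is stated there in three parts: existence (Theorem 5.2), convergence (Theorem 6.3), and Lipschitz continuity (Theorem 6.5). The proof of the last two parts characterizes barrier subdifferentials in spaces of functions and of measures, verifies sum rules, derives an optimality system, and bounds its multipliers. It then compares function values, estimates second differences of the barrier, obtains a Lipschitz bound for nearby parameters, and joins these local bounds by a Riemann sum. We know of no later simplification of this argument.

Our aim is to prove all three parts directly. We keep the setting of [9]: a linear state equation with continuous states, a convex, coercive, possibly nonsmooth objective, one- or two-sided bounds, a Slater point, and barriers of any order $q\ge1$. Moving from $x_\mu$ toward another feasible point gives a variational inequality in which no singular measure occurs. We test it with the Slater point, with the solution, and with the midpoint of two minimizers. If the objective is strongly convex in a norm $\|\cdot\|$, the outcome is

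$$\|x_\mu-x_\nu\|\le C\,|\sqrt\mu-\sqrt\nu|\qquad(0\le\mu,\nu\le\bar\mu).$$

Convergence is the case $\nu=0$. The boundedness of the subdifferential assumed in [9] is not needed.

Several ingredients are borrowed. Adding two variational inequalities is a classical device [5], and our bound on the function values is the duality gap estimate for barriers [3]. The existence proof and the use of the Slater point are shortened versions of arguments in [9, Lemma 5.1 and Proposition 5.6]. The identity (5.4) is a form of a familiar central path computation. The closest version we know is Permenter's [7, Lemma 3.1], for the logarithmic barrier in finite dimensional quadratic programming. Our contribution is to show that this computation can be carried out in function space, for all orders $q$, without first constructing multipliers. No result of [9] is used in our proofs.

## 2. State constrained optimal control problems

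The problem under study is

$$\min_{x=(y,u)} J(x)\quad\text{s.t.}\quad Ay-Bu=0,\qquad \underline y\le y\le\overline y,\qquad \underline u\le u\le\overline u. \tag{2.1}$$

**2.1. Function spaces.** Let $Q_Y\subset\mathbb R^d$ be compact and carry a finite positive regular Borel measure, and let $Q_U$ be a finite measure space. Both measures are written $dt$. States belong to a closed subspace $Y$ of $C(Q_Y)$ and controls to $U=L_r(Q_U)$, where $1<r<\infty$. We put $X=Y\times U$.

**2.2. Equality constraints.**

*Assumption 2.1.* $R$ is a Banach space, $A:Y\supset\operatorname{dom}A\to R$ is linear, closed, densely defined, and bijective, and $B:U\to R$ is linear and continuous.

By the closed graph theorem, $A^{-1}$ and $S:=A^{-1}B$ are continuous. The solutions of the state equation therefore form a closed subspace $E=\{(Su,u):u\in U\}$ of $X$. It is isomorphic to $U$ and hence reflexive.

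**2.3. Inequality constraints and convex functionals.** The state bounds $\underline y\in C(Q_1)$ and $\overline y\in C(Q_2)$ act on closed sets $Q_1,Q_2\subset Q_Y$. The control bounds $\underline u\in L_r(Q_3)$ and $\overline u\in L_r(Q_4)$ act on measurable sets $Q_3,Q_4\subset Q_U$. Any of these sets may be empty.

To treat all bounds at once, let $Q$ be the *disjoint* union of $Q_1,\dots,Q_4$, with total measure $|Q|$. Define the slack $z(x)$ on $Q$ by

$$z(x):=\ y-\underline y\ \text{ on }Q_1,\qquad \overline y-y\ \text{ on }Q_2,\qquad u-\underline u\ \text{ on }Q_3,\qquad \overline u-u\ \text{ on }Q_4 .$$

The map $z:X\to L_1(Q)$ is affine and continuous. The inequalities $z(x)\ge0$ and $z(x)\ge\tau$ are meant everywhere on $Q_1,Q_2$ and almost everywhere on $Q_3,Q_4$. We call $x$ *feasible* if $x\in E$ and $z(x)\ge0$.

*Assumption 2.2.*

(i) $J:X\to\mathbb R$ is convex and lower semicontinuous.

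(ii) There are $\breve x=(\breve y,\breve u)\in E$ and $\tau>0$ with $z(\breve x)\ge\tau$.

(iii) $J(x_k)\to\infty$ for every feasible sequence with $\|x_k\|_X\to\infty$.

The next assumption is used only in section 5.

*Assumption 2.3.* There are a norm $\|\cdot\|$ on $X$ and $\alpha>0$ such that all feasible $x,\tilde x$ satisfy

$$\alpha\|x-\tilde x\|^2\le J(x)+J(\tilde x)-2J\Big(\frac{x+\tilde x}2\Big). \tag{2.2}$$

These are Assumptions 2.1, 2.3, and 2.4(ii) of [9]. We omit Assumption 2.4(i) of [9], as well as the conditions that compare $\|\cdot\|$ with other norms.

**2.4. Outline.** Sections 3–5 contain the complete proof of the main result. Section 6, on which nothing else depends, derives the optimality system. The textbook results from convex analysis that we use are stated in Appendix A.

## 3. Barrier functionals

Fix $q\ge1$. For $\mu>0$ and $z>0$ let

$$l(z;\mu):=-\mu\ln z\quad(q=1),\qquad l(z;\mu):=\frac{\mu^q}{(q-1)z^{q-1}}\quad(q>1),$$

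and put $l(0;\mu):=\infty$. Then $l'(z;\mu)=-(\mu/z)^q$ and $l''(z;\mu)=q\mu^q/z^{q+1}$. We also set $l(z;0):=0$ for $z\ge0$. For $\mu\ge0$ define

$$b(x;\mu):=\int_Q l(z(x);\mu)\,dt\quad\text{if }z(x)\ge0,\qquad b(x;\mu):=\infty\quad\text{otherwise.}$$

The barrier problem is to minimize $F_\mu:=J+b(\cdot;\mu)$ over $E$. For $\mu=0$ this is (2.1).

**LEMMA 3.1.** *Let $\mu\ge0$. The functional $b(\cdot;\mu)$ is well defined, convex, and lower semicontinuous on $X$. For each $\varepsilon>0$ there is $c_\varepsilon$ such that*

$$b(x;\mu)\ge-\varepsilon\|z(x)\|_{L_1(Q)}-c_\varepsilon|Q|\qquad\forall x\in X. \tag{3.1}$$

*If $\mu>0$ and $b(x;\mu)<\infty$, then $z=z(x)$ is positive a.e. and $(\mu/z)^qz\in L_1(Q)$.*

*Proof.* The function $l$ is convex and $l'(z)\to0$ as $z\to\infty$. A tangent at a sufficiently large point therefore gives $l(z)+\varepsilon z+c_\varepsilon\ge0$ for all $z\ge0$. Hence the integral exists, is convex in $x$, and satisfies (3.1). The set $\{x:z(x)\ge0\}$ is closed. On this set, lower semicontinuity follows from Fatou's lemma for the nonnegative integrand $l(z)+\varepsilon z+c_\varepsilon$, along a.e. convergent subsequences.

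If $\mu>0$, a finite integral forces $z>0$ a.e. Finally, $(\mu/z)^qz$ equals $\mu$ for $q=1$ and $(q-1)l(z)$ for $q>1$. □

## 4. Minimizers of barrier problems

**4.1. Existence of minimizers.**

**THEOREM 4.1.** *Under Assumptions 2.1 and 2.2, $F_\mu$ has a minimizer $x_\mu\in E$ for every $\mu\ge0$. If $\mu>0$, every minimizer satisfies $z(x_\mu)>0$ a.e.*

*Proof.* Choose $\rho>0$ such that $J(x)\ge J(\breve x)+1$ for all feasible $x$ with $\|x-\breve x\|_X\ge\rho$. For such $x$, convexity along the segment from $\breve x$ to $x$ gives

$$J(x)\ge J(\breve x)+\|x-\breve x\|_X/\rho .$$

Since $\|z(x)\|_{L_1(Q)}\le c(1+\|x\|_X)$, estimate (3.1) with $c\varepsilon<1/\rho$ shows that $F_\mu$ is coercive on $E$. It is convex, lower semicontinuous, and finite at $\breve x$. As $E$ is reflexive, (A1) provides a minimizer. The last claim follows from Lemma 3.1. □

From now on $x_\mu$ denotes any minimizer, so that $x_0$ solves (2.1). We write

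$$z_\mu:=z(x_\mu),\qquad w_\mu:=\mu/z_\mu\quad(\mu>0),\qquad w_0:=0 .$$

In all cases $w_\mu z_\mu=\mu$ a.e. For $q=1$ we read $w_\mu^{q-1}$ as $1$.

**4.2. A variational inequality.** All later estimates of the path come from the following lemma. Integrability is part of its conclusion, so no information on $w_\mu$ is required in advance.

**LEMMA 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\mu\ge0$. For every feasible $x$ we have $w_\mu^q\,z(x)\in L_1(Q)$ and*

$$J(x_\mu)-J(x)\le\int_Q w_\mu^q\,\big(z_\mu-z(x)\big)\,dt. \tag{4.1}$$

*Proof.* For $\mu=0$ this is the optimality of $x_0$. Let $\mu>0$ and $0<h\le\frac12$. The point $x^h:=(1-h)x_\mu+hx$ is feasible, and $z(x^h)\ge z_\mu/2$. Convexity of $J$ and minimality of $x_\mu$ give

$$J(x_\mu)-J(x)\le\frac{J(x_\mu)-J(x^h)}h\le\int_Q d_h\,dt,\qquad d_h:=\frac{l(z(x^h))-l(z_\mu)}h .$$

As $h\to0$, we have $d_h\to w_\mu^q(z_\mu-z(x))$ a.e. By convexity of $l$ and because $z(x)\ge0$,

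$$d_h\le\Big(\frac{\mu}{z(x^h)}\Big)^q\big(z_\mu-z(x)\big)\le2^qw_\mu^qz_\mu .$$

The right-hand side is integrable by Lemma 3.1. Fatou's lemma, applied to $2^qw_\mu^qz_\mu-d_h\ge0$, yields (4.1). In particular, the integral in (4.1) is not $-\infty$, so $w_\mu^qz(x)$ is integrable. □

**4.3. Uniform bounds and function values.** Fix $\bar\mu>0$ and put

$$M:=\frac2\tau\big(J(\breve x)-J(x_0)\big)+\Big(\frac{2\bar\mu}\tau\Big)^q|Q|,\qquad K:=|Q|^{1/q}(2M)^{1-1/q}. \tag{4.2}$$

For the logarithmic barrier, $K=|Q|$.

**PROPOSITION 4.3.** *Under Assumptions 2.1 and 2.2, all $\mu,\nu\in[0,\bar\mu]$ satisfy*

$$\int_Qw_\mu^q\,dt\le M,\qquad\int_Q\max(w_\mu,w_\nu)^{q-1}\,dt\le K, \tag{4.3}$$

$$0\le J(x_\mu)-J(x_0)\le K\mu. \tag{4.4}$$

*Moreover, $\|x_\mu\|_X$ is bounded uniformly in $\mu\in[0,\bar\mu]$.*

*Proof.* Distinguishing the cases $z_\mu\le\tau/2$ and $z_\mu>\tau/2$, we find

$$w_\mu^qz_\mu\le\frac\tau2\Big(w_\mu^q+\Big(\frac{2\mu}\tau\Big)^q\Big)\quad\text{a.e.} \tag{4.5}$$

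Lemma 4.2 with $x=\breve x$ shows that $w_\mu^q$ is integrable and that

$$\tau\int_Qw_\mu^q\,dt\le J(\breve x)-J(x_0)+\int_Qw_\mu^qz_\mu\,dt .$$

Inserting (4.5) gives the first bound in (4.3). The second follows by Hölder's inequality, since $\max(w_\mu,w_\nu)^q\le w_\mu^q+w_\nu^q$.

Lemma 4.2 with $x=x_0$ gives

$$J(x_\mu)-J(x_0)\le\int_Qw_\mu^qz_\mu\,dt=\mu\int_Qw_\mu^{q-1}\,dt\le K\mu .$$

This proves (4.4), and boundedness follows from Assumption 2.2(iii). □

## 5. The central path

Convergence and Lipschitz continuity now follow from a single estimate.

**THEOREM 5.1.** *Let Assumptions 2.1–2.3 hold, let $\bar\mu>0$, and let $K$ be given by (4.2). Then $x_\mu$ is unique for every $\mu\ge0$, and*

$$\|x_\mu-x_\nu\|\le\sqrt{\frac{qK}{2\alpha}}\;\big|\sqrt\mu-\sqrt\nu\big|\qquad\forall\mu,\nu\in[0,\bar\mu]. \tag{5.1}$$

*For $\mu,\nu\in\,]0,\bar\mu]$ we also have*

$$\int_{\{z_\mu>z_\nu\}}l''(z_\mu;\mu)\,(z_\mu-z_\nu)^2\,dt\le4q^2K\big(\sqrt\mu-\sqrt\nu\big)^2. \tag{5.2}$$

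*Proof.* Apply (4.1) to $x_\mu$ and to $x_\nu$, both times with $x=(x_\mu+x_\nu)/2$. Adding the two inequalities and using (2.2), we obtain

$$2\alpha\|x_\mu-x_\nu\|^2\le\int_Q(w_\mu^q-w_\nu^q)(z_\mu-z_\nu)\,dt. \tag{5.3}$$

Put $\delta:=|\sqrt\mu-\sqrt\nu|$ and $D:=\sqrt{w_\nu z_\mu}-\sqrt{w_\mu z_\nu}$. Since $w_\mu z_\mu=\mu$ and $w_\nu z_\nu=\nu$,

$$(w_\mu-w_\nu)(z_\mu-z_\nu)=\mu+\nu-w_\nu z_\mu-w_\mu z_\nu=\delta^2-D^2. \tag{5.4}$$

Next, $w_\mu^q-w_\nu^q=\theta\,(w_\mu-w_\nu)$, where

$$\theta:=q\int_0^1\big(sw_\mu+(1-s)w_\nu\big)^{q-1}ds\qquad\text{satisfies}\qquad w_\mu^{q-1}\le\theta\le q\max(w_\mu,w_\nu)^{q-1}.$$

By (5.4) and (4.3), inequality (5.3) becomes

$$2\alpha\|x_\mu-x_\nu\|^2+\int_Q\theta D^2\,dt\le\delta^2\int_Q\theta\,dt\le qK\delta^2. \tag{5.5}$$

This proves (5.1). Applied to two minimizers with $\mu=\nu$, it also proves uniqueness, because $\bar\mu$ is arbitrary.

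For (5.2), let $\kappa:=z_\nu/z_\mu$, so that $\sqrt\kappa\,D=\sqrt\nu-\kappa\sqrt\mu$. On the set where $\kappa<1$,

$$0<\sqrt\mu\,(1-\kappa)=\sqrt\mu-\sqrt\nu+\sqrt\kappa\,D\le\delta+|D| .$$

On this set we conclude

$$l''(z_\mu;\mu)(z_\mu-z_\nu)^2=q\,w_\mu^{q-1}\mu(1-\kappa)^2\le2q\,\theta\,(\delta^2+D^2).$$

Integration and (5.5) give (5.2). □

**COROLLARY 5.2.** *Under the hypotheses of Theorem 5.1, let $C:=\sqrt{qK/2}$. For $\mu,\nu\in\,]0,\bar\mu]$,*

$$\|x_\mu-x_0\|\le C\sqrt{\frac\mu\alpha},\qquad\|x_\mu-x_\nu\|\le\frac{C}{\sqrt{\alpha\mu}}\,|\mu-\nu|,$$

$$\Big\|\sqrt{l''(z_\mu;\mu)}\,(z_\mu-z_\nu)\Big\|_{L_2(\{z_\mu>z_\nu\})}\le\frac{2q\sqrt K}{\sqrt\mu}\,|\mu-\nu| .$$

*Proof.* For the first estimate take $\nu=0$ in (5.1). For the other two use $|\sqrt\mu-\sqrt\nu|\le|\mu-\nu|/\sqrt\mu$. □

*Remark 5.3.* Theorem 4.1 and Proposition 4.3 contain Theorem 5.2 and estimate (6.2) of [9]. The first two estimates of Corollary 5.2 are (6.11) and (6.13) of [9].

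The third estimate implies (6.14) of [9], with the same domain of integration and with no restriction on $\mu/\nu$. There the norm is printed with a square. That version follows from (5.2), since $(\sqrt\mu-\sqrt\nu)^2\le\sqrt{\bar\mu}\,|\mu-\nu|/\sqrt\mu$.

In the definition of $K$, any upper bound for the integrals $\int_Qw_\mu^q\,dt$, $\mu\le\bar\mu$, may replace $M$. The multiplier bound on which the constants of [9] depend is one such bound.

*Remark 5.4.* For $q=1$, the constant in (5.1) is $\sqrt{|Q|/(2\alpha)}$, independently of $\tau$ and $\bar\mu$. It cannot be improved by more than a factor $\sqrt2$. Indeed, take $B=0$ and minimize $u^2/2$ over scalars $u\ge0$. Then $|Q|=1$, $\alpha=1/4$, and $u_\mu=\sqrt\mu$.

## 6. Optimality conditions

The estimates above did not require dual variables. Since these are of independent interest, we also give a short proof of the optimality system and the multiplier bound of [9, Theorem 5.4 and Proposition 5.6].

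Throughout this section Assumptions 2.1 and 2.2 hold, $\mu>0$, and $r'=r/(r-1)$. Write $b(x;\mu)=b_1(y)+b_2(y)+b_3(u)+b_4(u)$ according to the four parts of $Q$. For a point $x$ with $z(x)>0$ a.e., put

$$\zeta_i:=z(x)|_{Q_i},\qquad\lambda_i:=(\mu/\zeta_i)^q,$$

and extend $\lambda_i$ by zero to $Q_Y$ or $Q_U$. For $i=1,2$, let $\mathcal M_i(x)$ be the set of *finite* measures on $Q_i$ of the form

$$m_i=\lambda_i\,dt+\sigma_i,\qquad\sigma_i\ge0\ \text{ concentrated on }\{\zeta_i=0\}.$$

We regard these measures as functionals on $Y$. The set $\mathcal M_i(x)$ is empty if $\lambda_i\notin L_1(Q_i)$.

**6.1. Barrier subdifferentials.** The idea is to use only perturbations that are dominated by the slack.

**LEMMA 6.1.** *Let $b(x;\mu)<\infty$.*

(i) *$\partial b_1(y)=-\mathcal M_1(x)$ and $\partial b_2(y)=\mathcal M_2(x)$.*

(ii) *$\partial(b_3+b_4)(u)$ equals $\{\lambda_4-\lambda_3\}$ if $\lambda_3,\lambda_4\in L_{r'}(Q_U)$, and is empty otherwise.*

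*Proof.* If $\psi$ is measurable and $|\psi|\le\zeta_i$, then

$$\frac d{ds}\Big|_{s=0}\int_{Q_i}l(\zeta_i+s\psi)\,dt=-\int_{Q_i}\lambda_i\psi\,dt. \tag{6.1}$$

Indeed, for $|s|\le\frac12$ the derivative of the integrand is bounded in modulus by $2^q\lambda_i\zeta_i$, which is integrable by Lemma 3.1.

(i) On $C(Q_i)$ define $\beta(\zeta):=\int_{Q_i}l(\zeta)\,dt$ for $\zeta\ge0$, and $\beta(\zeta):=\infty$ otherwise. This functional is continuous at the slack of $\breve x$. By the chain rule (A3), it suffices to show $\partial\beta(\zeta_i)=-\mathcal M_i(x)$.

Let $-m\in\partial\beta(\zeta_i)$. Since $\beta$ is nonincreasing, $m$ is a positive measure. For $\varphi\in C(Q_i)$ with $|\varphi|\le1$, (6.1) with $\psi=\zeta_i\varphi$ gives

$$\int_{Q_i}\varphi\,\zeta_i\,dm=\int_{Q_i}\varphi\,\zeta_i\lambda_i\,dt .$$

Thus $\zeta_i\,dm=\zeta_i\lambda_i\,dt$ as measures. Hence $m=\lambda_i\,dt$ on $\{\zeta_i>0\}$, and so $m\in\mathcal M_i(x)$.

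Conversely, if $m\in\mathcal M_i(x)$ and $\zeta\ge0$, then

$$\beta(\zeta)-\beta(\zeta_i)\ge-\int_{Q_i}\lambda_i(\zeta-\zeta_i)\,dt\ge-\int_{Q_i}(\zeta-\zeta_i)\,dm .$$

(ii) Let $\eta\in L_{r'}(Q_U)$ be a subgradient. Put $\omega:=\min(1,\zeta_3,\zeta_4)$, omitting each $\zeta_i$ where it is undefined. Perturb $u$ in the directions $\omega\varphi$, with $\varphi$ measurable and $|\varphi|\le1$. By (6.1),

$$\int_{Q_U}\eta\,\omega\varphi\,dt=\int_{Q_U}(\lambda_4-\lambda_3)\,\omega\varphi\,dt .$$

Since $\omega>0$ a.e., we get $\eta=\lambda_4-\lambda_3$.

On $Q_3\cap Q_4\subset Q_U$ we have $\zeta_3+\zeta_4\ge2\tau$, and elsewhere one of $\lambda_3,\lambda_4$ vanishes. Hence $\min(\lambda_3,\lambda_4)\le(\mu/\tau)^q$, and both functions are bounded by $|\eta|+(\mu/\tau)^q\in L_{r'}(Q_U)$. The converse follows by integrating the tangent inequality for $l$. □

**6.2. The optimality system.**

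**THEOREM 6.2.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\mu\le\bar\mu$. A point $x$ minimizes $F_\mu$ if and only if it is feasible, $z(x)>0$ a.e., $\lambda_3,\lambda_4\in L_{r'}(Q_U)$, and there are $j=(j_y,j_u)\in\partial J(x)$, $m_1\in\mathcal M_1(x)$, $m_2\in\mathcal M_2(x)$, and $p\in\operatorname{dom}A^*$ with*

$$j_y-m_1+m_2+A^*p=0,\qquad j_u-\lambda_3+\lambda_4-B^*p=0. \tag{6.2}$$

*Every such solution satisfies*

$$m_1(Q_1)+m_2(Q_2)+\|\lambda_3\|_{L_1}+\|\lambda_4\|_{L_1}\le\frac2\tau\langle j,\breve x-x\rangle+\Big(\frac{2\mu}\tau\Big)^q|Q|\le M. \tag{6.3}$$

*Proof.* Let $x=(y,u)$ be a minimizer. Then $u$ minimizes

$$v\mapsto J(Sv,v)+b_1(Sv)+b_2(Sv)+(b_3+b_4)(v)$$

over $U$. The functionals $J$, $b_1$, and $b_2$ are continuous at the Slater point, and the last term is finite there. By (A2), (A3), and Lemma 6.1, we have $\lambda_3,\lambda_4\in L_{r'}(Q_U)$, and there are $j$, $m_1$, $m_2$ as stated with

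$$S^*g+j_u-\lambda_3+\lambda_4=0,\qquad g:=j_y-m_1+m_2 .$$

Put $p:=-(A^{-1})^*g$. Then $\langle p,A\tilde y\rangle=-\langle g,\tilde y\rangle$ for all $\tilde y\in\operatorname{dom}A$, so $p\in\operatorname{dom}A^*$ and $A^*p=-g$. Since $S^*g=-B^*p$, we obtain (6.2).

Conversely, let the stated conditions hold. Then $b(x;\mu)<\infty$, because convexity gives $l(\zeta_i)\le l(1)+\lambda_i$. Let $m$ be the measure on $Q$ with parts $m_1$, $m_2$, $\lambda_3\,dt$, and $\lambda_4\,dt$. Testing (6.2) with $\tilde x-x$ for $\tilde x\in E$ eliminates $p$ and leaves

$$\langle j,\tilde x-x\rangle=\int_Q\big(z(\tilde x)-z(x)\big)\,dm. \tag{6.4}$$

By Lemma 6.1, the right-hand side is at least $b(x;\mu)-b(\tilde x;\mu)$. The left-hand side is at most $J(\tilde x)-J(x)$. Hence $F_\mu(x)\le F_\mu(\tilde x)$.

Finally, take $\tilde x=\breve x$ in (6.4). The measures $\sigma_i$ do not contribute to $\int_Q z(x)\,dm$, so (4.5) gives

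$$\tau\,m(Q)\le\langle j,\breve x-x\rangle+\frac\tau2\Big(m(Q)+\Big(\frac{2\mu}\tau\Big)^q|Q|\Big).$$

Together with $\langle j,\breve x-x\rangle\le J(\breve x)-J(x_0)$, this proves (6.3). □

## 7. Conclusion and outlook

For the convex problems considered here, the behavior of the central path is determined by the variational inequality (4.1) and the relation $w_\mu z_\mu=\mu$. Singular measures may occur in the optimality system, but they need not enter the analysis of the path.

We have not revisited the question of when the state stays away from its bounds everywhere, which is treated in [9, section 7]. Our argument uses the linearity of the state equation, since it requires segments between feasible points to be feasible. We leave open whether a local version holds for semilinear equations under second order conditions.

## Appendix A. Convex analysis

Besides the closed graph theorem, basic integration theory, and the representations of $C(Q_i)^*$ and $L_r(Q_U)^*$ (see [8] for the latter two), we use the following facts about convex functions with values in $\mathbb R\cup\{\infty\}$ on Banach spaces. Only (A1) is needed in sections 3–5.

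(A1) A proper, convex, lower semicontinuous, and coercive function on a reflexive space attains its minimum [2, Proposition II.1.2].

(A2) A convex, lower semicontinuous function that is finite everywhere is continuous [2, Corollary I.2.5].

(A3) Let $f$ and $g$ be proper, convex, and lower semicontinuous. If $f$ is finite and continuous at a point where $g$ is finite, then $\partial(f+g)=\partial f+\partial g$. If $T$ is linear and continuous, and $f$ is finite and continuous at some point $Tv_0+c$, then the subdifferential of $v\mapsto f(Tv+c)$ is $T^*\partial f(Tv+c)$ [2, Propositions I.5.6 and I.5.7].
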